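\documentclass[journal]{IEEEtran}

\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{amssymb}
\usepackage[noadjust]{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\D}{\mathrm{d}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\SGN}{SGN}
\DeclareMathOperator{\sat}{sat}

\begin{document}

\title{Bearing-Only Translational and Scaling Formation Maneuver Control: Global Finite-Time Tracking for Double Integrators with Bidirectional Sensing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
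This paper considers double-integrator followers that must track a formation whose translation and scale are set by maneuvering leaders.
Zhao and Zelazo obtained global exponential tracking from relative positions, relative velocities, and the accelerations of the neighbors.
We keep their network assumptions (any dimension, a common orientation, bidirectional sensing among followers, and a unique target formation) and show that bearings suffice, without distances, velocities, bearing rates, or communication.
Given a bound on the leader accelerations and the disturbances, a discontinuous law with bounded input makes the position and velocity errors exactly zero in finite time, along every Filippov solution from every initial state.
A known time-varying bound is handled by growing gains.
An unknown constant bound is handled by adaptive gains, which need a common clock but no global knowledge of the network.
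For a target of bounded size, synchronous sampling with period $h$, and small bearing noise $\varepsilon$, the final position and velocity errors are $O(h^2+\varepsilon)$ and $O(h+\sqrt{\varepsilon})$, and no deterministic law attains better orders.
The agents are points, and the absence of collisions is guaranteed only for initial states near the target.
\end{abstract}

\section{Introduction}

Control laws for formations specified by bearings can be grouped by what the agents have to measure.
\emph{Bearing-based} laws use relative positions, whereas \emph{bearing-only} laws use the directions to the neighbors, which a camera can supply.
In both groups the desired bearings are unaffected by translation and scaling, so a few leaders can move and resize the whole formation.

The basic result in the first group is due to Zhao and Zelazo \cite{ZZ17}.
They considered double-integrator followers in any dimension, with bidirectional links among the followers and a target formation that is uniquely determined by the bearings and the leaders.
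For time-varying leader velocities they proved global exponential tracking \cite[Theorem~4]{ZZ17}.
Their law needs the relative position, the relative velocity, and the current acceleration of every neighbor.
Constant disturbances and saturation were treated by separate laws.

Much later work has sought a comparable result in the second group.
Zhao, Li, and Ding \cite{ZLD19} treated leaders with a common constant velocity, using bearing rates in the double-integrator case.
Variable-structure laws allow single integrators to follow leaders with a common bounded velocity \cite{Trinh21,Nguyen23}.
Observers for second-order agents are available under communication and persistent excitation \cite{Tang24}.
For time-varying leader velocities without communication, Huang, Chen, and Zhang \cite{Huang} obtained \emph{practical} tracking, in which the position error is ultimately bounded.
Song, Liu, and Feng \cite{Song26a} proved local practical tracking for Euler--Lagrange agents.

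The closest result known to us is the global one of Song, Liu, and Feng \cite{Song26b} for double integrators.
It applies to planar formations whose graph contains a suitable Henneberg-type subgraph.
The leaders share one bounded velocity, so the scale is constant, and a bound on their acceleration is known.
Each follower measures bearings, bearing rates, and its own velocity.
Neighbors are assumed to stay a positive distance apart, and the conclusion is again practical tracking.
The difficulty in \cite{Song26a,Song26b} is that damping comes from bearing rates, and this damping degenerates when the \emph{current} configuration loses bearing rigidity.
To our knowledge, global exact tracking of accelerating leaders without communication has remained open in this setting, even with bearing rates and a constant scale.

This paper makes three contributions, all under the network assumptions of \cite{ZZ17}.
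Firstly, we give a discontinuous law with bounded input whose only measurements are bearings.
Given a bound on the leader accelerations and the disturbances, it achieves global exact tracking of time-varying translation and scale within an explicit finite time (Theorem~\ref{thm_main}).
Its damping is generated inside each controller, so the rigidity of the current configuration plays no role.
Secondly, we relax the prior knowledge.
Unbounded accelerations are allowed if a time-varying bound is known (Theorem~\ref{thm_growing}).
If accelerations and disturbances are bounded and the followers share a clock, neither the bound nor any global network quantity has to be known (Theorem~\ref{thm_adaptive}).
Thirdly, for targets of bounded size, we determine the optimal orders of the tracking errors under synchronous sampling and small bearing noise (Theorems~\ref{thm_sampled} and~\ref{thm_lower}).
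Relative to \cite[Theorem~4]{ZZ17}, the price of dropping all other measurements is a discontinuous input and one of the above conditions on the accelerations.

Section~\ref{sec_problem} sets up the problem, and Section~\ref{sec_laws} contains the control laws and their analysis.
Section~\ref{sec_practical} deals with sampling, noise, one-way sensing, and collisions.
Section~\ref{sec_conclusion} concludes, and the appendix collects two standard facts about nonsmooth systems.

\section{The Bearing-Only Maneuver Control Problem\\ and the Target Formation}\label{sec_problem}

There are $n$ point agents in $\R^d$, $d\ge2$, with positions $p_i$ and velocities $v_i$.
They are divided into a set $\V_\ell$ of leaders and a set $\V_f$ of $n_f$ followers.
The subscripts $\ell$ and $f$ denote the corresponding stacked vectors.
The leader velocities are locally Lipschitz in time, and the followers obey
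\begin{align*}
\dot p_i=v_i,\quad \dot v_i=u_i+w_i(t),\quad i\in\V_f,
\end{align*}
where $w_i$ is an unknown, measurable, locally bounded disturbance.

Sensing is described by a fixed graph $\G$, in which $\N_i$ is the set of agents seen by agent $i$.
Except in Section~\ref{sec_layers}, links between followers are bidirectional.
Let $\E_f$ be the set of unordered pairs $\{i,j\}$ with $i\in\V_f$ and $j\in\N_i$, and let $m=|\E_f|$.

The norm $\|\cdot\|$ is Euclidean, and $[y]_+\triangleq\max\{y,0\}$.
For a vector $y\ne0$ let $\sgn(y)\triangleq y/\|y\|$ and $\SGN(y)\triangleq\{\sgn(y)\}$.
Let $\sgn(0)\triangleq0$, and let $\SGN(0)$ be the closed unit ball.
The bearing of $j$ from $i$, expressed in a common orientation, is
\begin{align*}
g_{ij}\triangleq\sgn(p_j-p_i).
\end{align*}
Thus a sensor returns zero when two agents coincide.
The convergence results do not assume that this never happens.

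\subsection{Bearing-Only Formation Maneuver Control}

Constant unit vectors $g_{ij}^*=-g_{ji}^*$ are prescribed on the edges.
As in \cite{ZZ17}, a \emph{target formation} $p^*(t)$ is a configuration that has these bearings and satisfies $p_\ell^*(t)=p_\ell(t)$.
With $v^*=\dot p^*$, the tracking errors are
\begin{align*}
\delta_p\triangleq p_f-p_f^*,\quad \delta_v\triangleq v_f-v_f^*.
\end{align*}

\begin{problem}\label{prob}
Find for each follower $i$ a causal control law, with $\{g_{ij}\}_{j\in\N_i}$ as its only measurements, such that $\delta_p$ and $\delta_v$ vanish identically after a finite time for all initial positions and velocities.
\end{problem}

\subsection{Properties of the Target Formation}

Write $P_{ij}\triangleq I_d-g_{ij}^*(g_{ij}^*)^T$.
The bearing Laplacian $\B$ is given by $(\B x)_i=\sum_{j\in\N_i}P_{ij}(x_i-x_j)$.
Its follower rows consist of the blocks $\B_{f\ell}$ and $\B_{ff}$.
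A target formation, if one exists, is unique exactly when $\B_{ff}$ is nonsingular \cite{ZZ16}, \cite[Theorem~1]{ZZ17}.
The following assumption is therefore needed for the errors to be well defined.

\begin{assumption}\label{ass}
A target formation exists for every $t\ge0$, and $\B_{ff}$ is nonsingular.
\end{assumption}

Since $\B p^*=0$, we have $p_f^*=-\B_{ff}^{-1}\B_{f\ell}p_\ell$.
Hence
\begin{align}\label{eq_f}
\dot\delta_p=\delta_v,\quad \dot\delta_v=u_f+f,\quad f\triangleq w_f+\B_{ff}^{-1}\B_{f\ell}\dot v_\ell.
\end{align}
The unknown signal $f$ collects the disturbances and the translational and scaling accelerations.
It is bounded whenever $w_f$ and $\dot v_\ell$ are, even if the velocity and the scale of the formation are not.
Bounds on $f$ are meant for almost every $t$.

For $x\in\R^{dn_f}$ we set $x_j=0$ for $j\in\V_\ell$ and $\|x\|_\Sigma\triangleq\sum_{i\in\V_f}\|x_i\|$.
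The network enters the gain conditions through the constant
\begin{align}\label{eq_mu}
\mu\triangleq\min_{\|x\|_\Sigma=1}\sum_{\{i,j\}\in\E_f}\|P_{ij}(x_j-x_i)\|.
\end{align}
Define the edge errors $z_{ij}\triangleq P_{ij}(\delta_{p,j}-\delta_{p,i})$.

\begin{lemma}\label{lem_sign}
Under Assumption~\ref{ass}, $\mu\ge\sqrt{\lambda_{\min}(\B_{ff})/n_f}>0$.
Moreover, $z_{ij}=\|p_j-p_i\|P_{ij}g_{ij}$, and therefore
\begin{align*}
\sgn(P_{ij}g_{ij})=\sgn(z_{ij}).
\end{align*}
\end{lemma}
\begin{proof}
Bidirectionality gives $x^T\B_{ff}x=\sum_{\E_f}\|P_{ij}(x_j-x_i)\|^2$.
The sum in \eqref{eq_mu} is thus at least $\sqrt{\lambda_{\min}(\B_{ff})}\|x\|$, and $\|x\|\ge\|x\|_\Sigma/\sqrt{n_f}$.
For the second part, $P_{ij}(p_j^*-p_i^*)=0$ implies $z_{ij}=P_{ij}(p_j-p_i)$.
\end{proof}

Each bearing thus reveals the direction of a fixed linear function of $\delta_p$, whatever the current scale and configuration.

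\section{Bearing-Only Formation Control Laws}\label{sec_laws}

The three laws in this section differ only in their gains.
Follower $i$ keeps one internal vector $\xi_i\in\R^d$, initialized arbitrarily, and applies
\begin{subequations}\label{eq_law}
\begin{align}
r_i&=\sum_{j\in\N_i}k_{ij}\sgn(P_{ij}g_{ij}),\label{eq_law_r}\\
\dot\xi_i&=r_i-\kappa_i\sgn(\xi_i),\\
u_i&=2r_i-\kappa_i\sgn(\xi_i),
\end{align}
\end{subequations}
where $k_{ij}=k_{ji}>0$ and $\kappa_i>0$.

The law has a mechanical meaning.
The term $2r_i$ is a restoring force.
The vector $v_i-2\xi_i$ is the velocity of a fictitious unit mass that the follower drags by dry friction of strength $\kappa_i$.
The slip velocity $2\xi_i$ can be computed from the known forces, although neither velocity is measured.
When the formation oscillates about the target, the fictitious masses slip and dissipate energy.

Several ingredients are classical.
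The mechanism is that of the Lanchester damper \cite{DenHartog}, and dynamic extensions have long been used to replace velocity feedback when positions are measured \cite{Berghuis93}.
Edge terms like \eqref{eq_law_r}, with adaptive edge gains, appear for single integrators in \cite{Nguyen23}.
Sign couplings between strictly passive agents appear in \cite{Jafarian15}.
Our Lyapunov function adds a cross term to a power of the energy, in the spirit of strict Lyapunov functions for the twisting algorithm \cite{Santiesteban10}.

\subsection{Formation Maneuvering with Bounded Acceleration}

Let $q\triangleq\delta_v-\xi$ and $K\triangleq\mathrm{diag}(\kappa_iI_d)$.
By \eqref{eq_f} and Lemma~\ref{lem_sign}, the closed loop is the case $\nu=0$ of
\begin{align}\label{eq_loop}
\dot\delta_p=q+\xi,\quad \dot q=r+f+\nu_q,\quad \dot\xi=r-Ks+\nu_\xi,
\end{align}
where $r_i=\sum_{j\in\N_i}k_{ij}P_{ij}\sigma_{ij}$, and $\sigma_{ij}$ and $s_i$ stand for the signs of $z_{ij}$ and $\xi_i$.
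The perturbation $\nu=(\nu_q,\nu_\xi)$ is included for later use.

\begin{definition}\label{def_sol}
A \emph{solution} is a locally absolutely continuous function $(\delta_p,q,\xi)$ that satisfies \eqref{eq_loop} at almost every time for some
\begin{align*}
\sigma_{ij}=-\sigma_{ji}\in\SGN(z_{ij}),\quad s_i\in\SGN(\xi_i).
\end{align*}
\end{definition}

All Filippov solutions are included, and they exist for all $t\ge0$ from every initial state (see the appendix).
Uniqueness will not be needed.
For a number $a>0$, define
\begin{align*}
W&\triangleq\sum_{\{i,j\}\in\E_f}k_{ij}\|z_{ij}\|,&
\rho&\triangleq\sqrt{2W+\|q\|^2+\|\xi\|^2},\\
V&\triangleq\rho^3+a\,\delta_p^T(2\xi-q),&
U&\triangleq(8V/9)^{1/3}.
\end{align*}
By \eqref{eq_mu}, the function $\rho$ controls both errors:
\begin{align}\label{eq_errors}
\|\delta_p\|_\Sigma\le\frac{\rho^2}{2\mu\min k_{ij}},\quad \|\delta_v\|\le\sqrt2\,\rho.
\end{align}

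\begin{lemma}\label{lem_key}
Let Assumption~\ref{ass} hold, and let the gains be constants such that, for some $b$,
\begin{align}\label{eq_gains}
a\le\kappa_i\le b,\quad \mu k_{ij}\ge9b
\end{align}
for all followers and all edges in $\E_f$.
Then at every state
\begin{align}\label{eq_equiv}
\tfrac78\rho^3\le V\le\tfrac98\rho^3,\quad U\le\rho\le1.09\,U.
\end{align}
If also $\|f\|\le a/12$ and $\|\nu\|\le\bar\nu$, then every solution satisfies
\begin{align}\label{eq_Udot}
\dot U\le2\bar\nu-a/27
\end{align}
at almost every time at which $U>0$.
Consequently, for $t\ge t_0$,
\begin{align}\label{eq_Uint}
U(t)\le\left[U(t_0)+(2\bar\nu-a/27)(t-t_0)\right]_+.
\end{align}
\end{lemma}
\begin{proof}
Write $C\triangleq\delta_p^T(2\xi-q)$.
From \eqref{eq_errors} and \eqref{eq_gains},
\begin{align}\label{eq_small}
\|\delta_p\|\le\|\delta_p\|_\Sigma\le\rho^2/(18b).
\end{align}
Since $\|2\xi-q\|\le\sqrt5\rho$ and $a\le b$, we get $a|C|\le\sqrt5\rho^3/18\le\rho^3/8$.
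Together with $(9/7)^{1/3}<1.09$, this proves \eqref{eq_equiv}.

The antisymmetry of $\sigma_{ij}$ gives, for every $x\in\R^{dn_f}$,
\begin{align*}
x^Tr=-\sum_{\{i,j\}\in\E_f}k_{ij}\sigma_{ij}^TP_{ij}(x_j-x_i).
\end{align*}
Take $x=\delta_p$ and $x=\dot\delta_p$, and use Lemma~\ref{lem_chain} of the appendix.
Almost everywhere,
\begin{align}\label{eq_power}
\delta_p^Tr=-W,\quad (q+\xi)^Tr=-\dot W.
\end{align}
The second identity yields
\begin{align*}
\frac{\D}{\D t}\frac{\rho^2}{2}
&=q^Tf-\sum_{i\in\V_f}\kappa_i\|\xi_i\|+q^T\nu_q+\xi^T\nu_\xi\\
&\le\left(\frac a{12}+\bar\nu\right)\rho-a\|\xi\|.
\end{align*}
Multiplying by $3\rho$ and using $\rho\ge\|\xi\|$, we obtain
\begin{align}\label{eq_rho3}
\frac{\D}{\D t}\rho^3\le\left(\frac a4+3\bar\nu\right)\rho^2-3a\|\xi\|^2.
\end{align}
The first identity in \eqref{eq_power} yields
\begin{align*}
\dot C&=2\|\xi\|^2+q^T\xi-\|q\|^2-W\\
&\quad+\delta_p^T(-2Ks-f+2\nu_\xi-\nu_q).
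\end{align*}
Since $q^T\xi\le(\|q\|^2+\|\xi\|^2)/2$, the first line is at most $3\|\xi\|^2-\rho^2/2$.
The second line is at most $(2b+a/12+\sqrt5\bar\nu)\|\delta_p\|_\Sigma$.
By \eqref{eq_small} and $a\le b$,
\begin{align}\label{eq_Cdot}
a\dot C\le3a\|\xi\|^2+\left(-\frac a2+\frac{25a}{216}+\frac{\bar\nu}8\right)\rho^2.
\end{align}
The terms in $\|\xi\|^2$ cancel when \eqref{eq_rho3} and \eqref{eq_Cdot} are added.
As $\frac14-\frac{25}{216}>\frac18$, it follows that
\begin{align*}
\dot V\le(4\bar\nu-a/8)\rho^2.
\end{align*}
Where $U>0$, we have $\dot U=8\dot V/(27U^2)$ and $1\le\rho^2/U^2\le1.2$, which gives \eqref{eq_Udot}.

Finally, $U$ is continuous, and it is locally absolutely continuous where it is positive.
If $U(t)>0$, integrate \eqref{eq_Udot} from the last zero of $U$ in $[t_0,t]$, or from $t_0$ if there is none.
The first case can occur only if $2\bar\nu>a/27$, and both cases give \eqref{eq_Uint}.
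\end{proof}

We can now solve Problem~\ref{prob}.

\begin{theorem}[Global Finite-Time Tracking]\label{thm_main}
Let Assumption~\ref{ass} hold and $\|f(t)\|\le F$.
In control law \eqref{eq_law}, take constants $\kappa_i=\kappa>0$ and $k_{ij}=k$ with
\begin{align}\label{eq_main_gains}
\kappa\ge12F,\quad k\ge9\kappa/\mu.
\end{align}
Then $\|u_i\|\le2k|\N_i|+\kappa$, and every solution from every initial state satisfies
\begin{align}\label{eq_decay}
\rho(t)\le1.09\left[\rho(0)-\kappa t/27\right]_+.
\end{align}
In particular, $\delta_p(t)=\delta_v(t)=0$ and $g_{ij}(t)=g_{ij}^*$ for all $t\ge27\rho(0)/\kappa$.
\end{theorem}
\begin{proof}
The input bound is read from \eqref{eq_law}.
Lemma~\ref{lem_key} with $a=b=\kappa$ and $\bar\nu=0$ gives \eqref{eq_decay}, and \eqref{eq_errors} gives the last claim.
\end{proof}

\begin{remark}
Estimate \eqref{eq_decay} includes Lyapunov stability, uniformly in $f$.
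With $\xi(0)=0$ and fixed gains, the settling time is $O(\|\delta_p(0)\|^{1/2}+\|\delta_v(0)\|)$.
No law with a fixed input bound has a better order.
Indeed, if $\|\dot\delta_v\|\le M$ and both errors vanish at time $T$, then $\|\delta_v(0)\|\le MT$ and $\|\delta_p(0)\|\le MT^2/2$.
\end{remark}

\subsection{Formation Maneuvering with Unbounded Acceleration}

Every locally bounded $f$ is dominated by a nondecreasing, locally Lipschitz function of time.
If the followers know such a function, the bound on the settling time is unchanged.

\begin{theorem}\label{thm_growing}
Let Assumption~\ref{ass} hold.
Let $\kappa(t)>0$ be nondecreasing and locally Lipschitz with $\kappa(t)\ge12\|f(t)\|$.
In control law \eqref{eq_law}, take $\kappa_i=\kappa(t)$ and $k_{ij}=\beta\kappa(t)$ with a constant $\beta\ge9/\mu$.
Then every solution satisfies $\delta_p(t)=\delta_v(t)=0$ for all $t\ge27\rho(0)/\kappa(0)$.
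\end{theorem}
\begin{proof}
Define $V$ and $U$ with the current gains and $a=\kappa(t)$.
The computation in Lemma~\ref{lem_key} applies with $b=\kappa(t)$, except that $\dot V$ contains the additional term
\begin{align*}
\frac{\dot\kappa}{\kappa}\left(3\rho W+\kappa C\right)
\le\frac{\dot\kappa}{\kappa}\left(\frac32+\frac18\right)\rho^3
\le3\frac{\dot\kappa}{\kappa}V.
\end{align*}
Hence $\dot U\le-\kappa/27+(\dot\kappa/\kappa)U$, that is, $\D(U/\kappa)/\D t\le-1/27$, almost everywhere on $\{U>0\}$.
Integrating as before gives $U(t)/\kappa(t)\le[\rho(0)/\kappa(0)-t/27]_+$.
\end{proof}

\subsection{Formation Maneuvering with an Unknown Bound}

Condition \eqref{eq_main_gains} involves the global quantities $F$ and $\mu$.
We next remove both.
Divide time into common periods $[l\tau,(l+1)\tau]$, $l=0,1,\dots$.
Let $N_{ij}$ count the completed periods in which $P_{ij}g_{ij}$ was not identically zero.
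Let $N_i$ count those in which $\xi_i$ was not identically zero.
Two neighboring followers obtain the same $N_{ij}$ without communicating.
Set
\begin{align}\label{eq_adapt}
k_{ij}=k_0\ln(3+N_{ij}),\quad \kappa_i=\kappa_0\ln\ln(3+N_i).
\end{align}

Some gains may stop growing while they are still small, so \eqref{eq_gains} need never hold.
The proof relies on the fact that a gain whose sign function has a vanishing argument can be treated as if it were larger.

\begin{theorem}\label{thm_adaptive}
Let Assumption~\ref{ass} hold and let $f$ be bounded.
For arbitrary $k_0,\kappa_0,\tau>0$, every solution under \eqref{eq_law} and \eqref{eq_adapt} satisfies $\delta_p=\delta_v=\xi=0$ after a finite time.
The gains change only finitely often, so the inputs are bounded along each solution.
\end{theorem}
\begin{proof}
Call a period \emph{active} if the state $(\delta_p,q,\xi)$ is not identically zero on it.
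Only active periods change the counters, so it suffices to show that there are finitely many.
Suppose otherwise, and number them $N=1,2,\dots$.
During the $N$th one, every counter is less than $N$.
The state at the end of one active period equals the state at the start of the next, because both are zero if the two periods are not adjacent.
Below, $c$ denotes positive constants independent of $N$.

\emph{Step 1: reference gains.}
Fix $a>0$ with $\|f\|\le a/12$, and let $b_N\triangleq\max\{a,\kappa_0\ln\ln(3+N)\}$.
On the $N$th active period define
\begin{align*}
\tilde\kappa_i\triangleq\max\{\kappa_i,a\},\quad \tilde k_{ij}\triangleq\max\{k_{ij},9b_N/\mu\}.
\end{align*}
These gains satisfy \eqref{eq_gains} with $b=b_N$, are nondecreasing in $N$, and are at most $c\ln(3+N)$.
Form $\rho$, $V$, and $U$ with them, and set
\begin{align*}
\Pi_N\triangleq\prod_{\{i,j\}\in\E_f}\tilde k_{ij},\quad Z\triangleq U/\Pi_N.
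\end{align*}
In passing from $N$ to $N+1$, each $\tilde k_{ij}$ grows by a factor of at most $\lambda\triangleq\Pi_{N+1}/\Pi_N\ge1$, and the cross term of $V$ is unchanged.
The new value of $V$ is therefore at most
\begin{align*}
V+(\lambda^{3/2}-1)\rho^3\le\left(1+\tfrac87(\lambda^{3/2}-1)\right)V\le\lambda^3V.
\end{align*}
Thus $Z$ does not increase at these transitions.

\emph{Step 2: bad periods.}
Call an active period \emph{bad} if on it $z_{ij}\not\equiv0$ for some edge with $k_{ij}<\tilde k_{ij}$, or $\xi_i\not\equiv0$ for some follower with $\kappa_i<\tilde\kappa_i$.
Let $B_N$ be the number of bad periods among the first $N$ active ones.
Each of them increments a counter that satisfies $k_0\ln(3+N_{ij})<9b_N/\mu$ or $\kappa_0\ln\ln(3+N_i)<a$.
Hence
\begin{align}\label{eq_BN}
B_N&\le m\exp\left(\frac{9b_N}{\mu k_0}\right)+n_f\exp\left(e^{a/\kappa_0}\right)\nonumber\\
&\le c\,(\ln(3+N))^{c}.
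\end{align}
On any of these periods the trajectory solves \eqref{eq_loop} with the reference gains, if the differences of the gains are put into $\nu$.
Then $\|\nu\|\le c\ln(3+N)$.
By \eqref{eq_Uint} and $\Pi_N\ge\Pi_1>0$, the period increases $Z$ by at most $c\ln(3+N)$.

\emph{Step 3: good periods.}
Call the other active periods \emph{good}.
On a good period, replace $\sigma_{ij}$ by $(k_{ij}/\tilde k_{ij})\sigma_{ij}$ and $s_i$ by $(\kappa_i/\tilde\kappa_i)s_i$.
A factor differs from one only if the corresponding $z_{ij}$ or $\xi_i$ vanishes throughout the period, so the new vectors are admissible in Definition~\ref{def_sol}.
The trajectory thus solves \eqref{eq_loop} with the reference gains and $\nu=0$.

By \eqref{eq_Uint}, a good period either decreases $U$ by at least $a\tau/27$ or ends at the zero state.
It cannot start at the zero state, since it would then be inactive.
So a good period that ends at zero is followed, among active periods, by a bad one.
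It follows that at least $N-2B_N-1$ of the first $N$ active periods decrease $U$ by at least $a\tau/27$, and no good period increases it.

Let $Z_1$ be the value of $Z$ at the start of the first active period.
For large $N$, the three steps give
\begin{align*}
0\le Z_1+cB_N\ln(3+N)-\frac{a\tau\,(N-2B_N-1)}{27\,(c\ln(3+N))^m}.
\end{align*}
By \eqref{eq_BN}, the right-hand side tends to $-\infty$, a contradiction.
\end{proof}

Theorem~\ref{thm_adaptive} is qualitative.
The gains grow slowly, and the counters presuppose exact measurements.
When $F$ and $\mu$ can be estimated, Theorem~\ref{thm_main} is preferable.

\section{Bearing-Only Formation Control with Practical Issues}\label{sec_practical}

This section examines the constant-gain law under sampling, noise, and one-way sensing, and gives a condition that excludes collisions.

\subsection{Sampled and Noisy Bearings}

Suppose all followers sample at the times $lh$, $l=0,1,\dots$, and obtain vectors $\hat g_{ij}$ with $\|\hat g_{ij}-g_{ij}(lh)\|\le\varepsilon$.
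The errors at the two ends of an edge may be unrelated.
With a pure sign function, arbitrarily small errors could then destroy the antisymmetry used in \eqref{eq_power}.
We therefore introduce a boundary layer of width $\eta>0$.
Let $\sat(y)\triangleq y/\max\{1,\|y\|\}$, and on $[lh,(l+1)h)$ apply
\begin{align}\label{eq_digital}
\hat r_i&=k\sum_{j\in\N_i}\sat(P_{ij}\hat g_{ij}/\eta),\quad s_i=\sgn(\xi_i(lh)),\nonumber\\
\dot\xi_i&=\hat r_i-\kappa s_i,\quad u_i=2\hat r_i-\kappa s_i.
\end{align}
The input is piecewise constant, so no generalized solutions are involved.
The analysis adapts the homogeneity argument of Levant \cite{Levant05}.

\begin{theorem}\label{thm_sampled}
Let Assumption~\ref{ass}, $\|f\|\le F$, and \eqref{eq_main_gains} hold with $\kappa>0$.
Suppose $\|p_j^*(t)-p_i^*(t)\|\le D$ on $\E_f$ for all $t$, and let $L\triangleq324\,km/\kappa$.
There exist $\eta_0,c>0$, depending only on $\G$, the desired bearings, $k$, and $\kappa$, with the following property.
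If $h>0$, $0<\eta\le\eta_0$, and $L\varepsilon\le\eta$, then under \eqref{eq_digital}, from every initial state,
\begin{align*}
\|\delta_p(t)\|\le c\,(h^2+\eta D),\quad \|\delta_v(t)\|\le c\,(h+\sqrt{\eta D})
\end{align*}
for all $t\ge108\rho(0)/\kappa$.
\end{theorem}
\begin{proof}
On $[lh,(l+1)h)$ let $\sigma_{ij}\triangleq\sat(P_{ij}g_{ij}(lh)/\eta)$, which is antisymmetric in $i$ and $j$.
The map $\sat$ is the projection onto the unit ball and hence nonexpansive.
So $\sigma_{ij}$ differs from the corresponding term of \eqref{eq_digital} by at most $\varepsilon/\eta\le1/L$.
There are at most $2m$ such terms.
The equations \eqref{eq_loop} therefore hold with these $\sigma_{ij}$ and $s_i$ and with
\begin{align*}
\|\nu\|\le2\sqrt2\,km/L\le\kappa/108,
\end{align*}
although the inclusions of Definition~\ref{def_sol} may fail.

Let $T\triangleq54/\kappa$.
We claim that there is $\theta>0$, depending only on the data listed in the theorem, such that for all $R>0$ and $t_0\ge0$ the conditions
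\begin{align*}
h\le\theta R,\quad \eta D\le\theta^2R^2,\quad \eta\le\theta,\quad \rho(t_0)\le R
\end{align*}
imply
\begin{align}\label{eq_halving}
\rho\le2R\ \text{on}\ [t_0,t_0+TR],\quad \rho(t_0+TR)\le R/2.
\end{align}

Suppose not, and take a sequence of counterexamples with $\theta\to0$.
Rescale each of them by setting, for $t\in[0,T]$,
\begin{align*}
(\bar\delta_p,\bar q,\bar\xi)(t)\triangleq\left(\frac{\delta_p}{R^2},\frac qR,\frac\xi R\right)(t_0+Rt).
\end{align*}
This divides $\rho$ by $R$ and preserves the equations \eqref{eq_loop}, with $\sigma$, $s$, $f$, and $\nu$ only reparametrized in time.
These four signals are uniformly bounded, and the rescaled initial states satisfy $\rho\le1$.
Along a subsequence, the rescaled states thus converge uniformly by the Arzel\`a--Ascoli theorem, and the signals converge weakly in $L^2[0,T]$.
The limit satisfies \eqref{eq_loop} and the closed convex constraints $\sigma_{ij}=-\sigma_{ji}$, $\|\sigma_{ij}\|\le1$, $\|s_i\|\le1$, $\|f\|\le\kappa/12$, and $\|\nu\|\le\kappa/108$.

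To verify the inclusions, fix $t\in(0,T]$ at which the limit of the rescaled edge error $\bar z_{ij}$ is nonzero.
In each counterexample, let $t'\in[t-\theta,t]$ be the last sampling instant in rescaled time.
For small $\theta$ it lies in $[0,T]$.
By Lemma~\ref{lem_sign} and $\|p_j-p_i\|\le D+\|\delta_p\|_\Sigma$, the bearing at that instant satisfies
\begin{align*}
\frac{\|P_{ij}g_{ij}\|}{\eta}\ge\frac{\|\bar z_{ij}(t')\|}{\theta^2+\theta\|\bar\delta_p(t')\|_\Sigma}\to\infty.
\end{align*}
So eventually $\sigma_{ij}(t)=\sgn(\bar z_{ij}(t'))$, which converges to the sign of the limiting edge error at $t$.
By dominated convergence, the weak limit equals this pointwise limit at almost all such $t$.
In the same way, the limit of $s_i$ is the sign of the limit of $\bar\xi_i$ almost everywhere that the latter is nonzero.

The limit is therefore a solution in the sense of Definition~\ref{def_sol}.
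Lemma~\ref{lem_key}, with $a=b=\kappa$ and $\bar\nu=\kappa/108$, shows that it satisfies $\rho(t)\le1.09(1-t/T)$ on $[0,T]$.
By uniform convergence, \eqref{eq_halving} holds far enough along the subsequence.
This contradiction proves the claim.

Now take $\eta_0=\theta$ and $R_*\triangleq\max\{h,\sqrt{\eta D}\}/\theta$.
Apply \eqref{eq_halving} on consecutive intervals with $R=\max\{2^{-j}\rho(0),R_*\}$, $j=0,1,\dots$.
The intervals with $R>R_*$ have total length at most $2T\rho(0)$, and afterwards $\rho\le2R_*$.
The result follows from \eqref{eq_errors}.
\end{proof}

For $0<\varepsilon\le\eta_0/L$, the choice $\eta=L\varepsilon$ gives errors of orders $h^2+\varepsilon$ and $h+\sqrt\varepsilon$.
We next show that, for a fixed target and a fixed positive acceleration bound, these orders are optimal even for pure translations.
The proof is an indistinguishability argument of the kind used for differentiators \cite{Levant98}.

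\begin{theorem}\label{thm_lower}
Fix an initial state, an initial target satisfying Assumption~\ref{ass}, and numbers $A>0$, $h>0$, and $\varepsilon\in[0,1]$.
Let $D_0$ be the length of the shortest leader--follower edge of the target, and let $w_f=0$.
Consider any deterministic causal law, possibly centralized, that observes the leaders only through the sampled noisy bearings.
Suppose it guarantees
\begin{align*}
\limsup_{t\to\infty}\|\delta_p\|\le e_p<D_0/2,\quad \limsup_{t\to\infty}\|\delta_v\|\le e_v
\end{align*}
for all noise of size at most $\varepsilon$ and all common translations of the leaders that start from rest and have acceleration at most $A$.
Then
\begin{align*}
e_p\ge\frac\Delta2,\quad e_v\ge\sqrt{\frac{A\Delta}8},\quad
\Delta\triangleq\max\left\{\frac{Ah^2}{2\pi^2},\frac{\varepsilon D_0}4\right\}.
\end{align*}
\end{theorem}
\begin{proof}
In a first experiment the leaders rest and there is no noise.
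Since $e_p<D_0/2$, all leader--follower edges have length at least $D_0/2$ from some sampling instant $t_0$ on.

In a second experiment the leaders rest until $t_0$ and are then displaced along a fixed unit vector by
\begin{align*}
\phi(t)=\Delta\sin^2(\omega(t-t_0)),\quad \omega\triangleq\sqrt{A/(2\Delta)},
\end{align*}
so that $|\ddot\phi|\le A$.
If $\Delta=Ah^2/(2\pi^2)$, then $\omega=\pi/h$ and $\phi$ vanishes at all sampling instants.
Otherwise $\Delta=\varepsilon D_0/4$.
For $x\ne0$ we have $\|\sgn(x)-\sgn(y)\|\le2\|x-y\|/\|x\|$, so the displacement then changes each bearing by at most $4\Delta/D_0=\varepsilon$.

In both cases, induction over the samples shows that admissible noise can make the measurements, and hence the follower trajectories, identical in the two experiments.
The target positions of each follower differ by $\phi$, whose recurring maximum is $\Delta$.
The target velocities differ by $\dot\phi$, whose recurring maximum is $\sqrt{A\Delta/2}$.
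The triangle inequality gives $2e_p\ge\Delta$ and $2e_v\ge\sqrt{A\Delta/2}$.
\end{proof}

\subsection{One-Way Sensing Between Layers}\label{sec_layers}

Finite-time convergence allows some links to be one-way.
Suppose $\V_f$ is partitioned into ordered layers.
Links inside a layer are bidirectional, and every other neighbor of a follower is a leader or belongs to an earlier layer.
All acyclic graphs have this form.

\begin{corollary}\label{cor_layers}
For such a graph, let Assumption~\ref{ass} hold and $\|f\|\le F$.
Let $\mu$ be the smallest of the constants \eqref{eq_mu} of the layers, each computed with all earlier agents regarded as leaders.
Then $\mu>0$, and under \eqref{eq_law} with positive constant gains satisfying \eqref{eq_main_gains}, the errors vanish after a finite time from every initial state.
\end{corollary}
\begin{proof}
The matrix $\B_{ff}$ is block triangular, and its diagonal blocks are the matrices $\B_{ff}$ of the layers.
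These are therefore nonsingular, and $\mu>0$ by Lemma~\ref{lem_sign}.
All states stay finite on bounded time intervals.
Once the earlier layers coincide with their targets, Theorem~\ref{thm_main} applies to the next layer.
Induction completes the proof.
\end{proof}

\subsection{A Collision-Free Condition}

The convergence proofs do not require the agents to stay apart.
As in \cite{ZZ17}, a physical separation is guaranteed when the initial error is small enough.

\begin{corollary}\label{cor_collision}
In the setting of Theorem~\ref{thm_main}, let $\gamma\ge0$ and suppose
\begin{align*}
\frac{3\rho(0)^2}{5k\mu}<\inf_{i\ne j,\ t\ge0}\|p_i^*(t)-p_j^*(t)\|-\gamma.
\end{align*}
Then $\|p_i(t)-p_j(t)\|>\gamma$ for all $i\ne j$ and $t\ge0$.
\end{corollary}
\begin{proof}
We have $\|p_i-p_j\|\ge\|p_i^*-p_j^*\|-\|\delta_p\|_\Sigma$.
By \eqref{eq_errors} and \eqref{eq_decay}, $\|\delta_p\|_\Sigma\le1.09^2\rho(0)^2/(2k\mu)\le3\rho(0)^2/(5k\mu)$.
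\end{proof}

\section{Conclusions}\label{sec_conclusion}

For double integrators with a common orientation and bidirectional sensing among followers, uniqueness of the target formation suffices for global finite-time tracking of translational and scaling maneuvers from bearings alone.
This holds when the leader accelerations and the disturbances are bounded, or are dominated by a known function of time.
For targets of bounded size, a sampled version of the constant-gain law has optimal error orders under small noise.

Three questions are not settled here.
The first is collision avoidance from arbitrary initial states.
The second is tracking over directed graphs that have no layered structure.
The third is the smallest input bound for which Problem~\ref{prob} is solvable, since the constants in \eqref{eq_main_gains} were chosen for simplicity.

\appendix[Preliminaries to Nonsmooth Systems]

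We use the following existence result \cite[\S7]{Filippov}.
If a vector field is measurable in time and state and is locally bounded, then a Filippov solution starts from every initial state and can be continued as long as it stays bounded.
For \eqref{eq_law}, the derivatives $\dot q$ and $\dot\xi$ are bounded on bounded time intervals, so these solutions exist for all $t\ge0$.
Under \eqref{eq_adapt} they are constructed one period at a time.
The set of right-hand sides allowed by Definition~\ref{def_sol} is compact, convex, and upper semicontinuous in the state, and it contains the closed-loop vector field.
It therefore contains the Filippov set, so every Filippov solution satisfies Definition~\ref{def_sol}.

The following chain rule is standard.

\begin{lemma}\label{lem_chain}
If $y$ is locally absolutely continuous, then so is $\|y\|$.
For almost every $t$, $\D\|y\|/\D t=\sigma^T\dot y$ for all $\sigma\in\SGN(y(t))$.
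\end{lemma}
\begin{proof}
The first claim holds because the norm is Lipschitz.
Consider an interior time at which $y$ and $\|y\|$ are both differentiable.
If $y\ne0$, the formula is the usual one.
If $y=0$, then $\|y\|$ has a minimum, so its derivative is zero.
Its right derivative equals $\|\dot y\|$, so $\dot y=0$ as well.
\end{proof}

\end{document}
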